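\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Wb}{\overline{W}}

\title{Optimal Control by Noisy Traps from an Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cocconi, Alston and Bertrand found that a Brownian particle in a harmonic trap of rapidly fluctuating stiffness is driven most cheaply in a finite time. Unless the final state is prescribed, this time drops to zero for strong enough fluctuations. We give an elementary proof in their setting: deterministic protocols, an equilibrium initial mean and variance, and a fast-switching limit taken before optimisation. An exact energy balance removes the time derivative of the stiffness from the work, so that the limit follows from the ergodic theorem without a multiscale expansion. Transport is then solved by one Cauchy--Schwarz inequality, and stiffening by completing one square. The optima, which for stiffening had been located with numerical help, are shown to be global and unique. The argument also gives the optimal duration for softening. For transport with exponentially correlated probe noise, it shows that the survival of the transition depends on how the probe is prepared.
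\end{abstract}

\section{Introduction}

How long should a protocol last if it is to cost as little work as possible? For a Brownian particle in a deterministic harmonic trap, the minimal work at fixed duration $T$ is known exactly and decreases with $T$ \cite{schmiedl}. The answer changes when time itself has a price. For active systems \cite{davis} and for stochastic control parameters \cite{large}, slow-driving theory produces a cost proportional to $T$ alongside the usual one proportional to $1/T$, and the best duration is finite.

Cocconi, Alston and Bertrand \cite{cab} recently went beyond slow driving, for a passive probe in a trap whose stiffness switches rapidly at random. They varied either the centre or the mean stiffness of the trap, and found in both cases that the optimal duration vanishes at a critical noise strength. They obtain the mean work from the first-order correction in a multiscale expansion of a Fokker--Planck equation. They then solve the Euler--Lagrange equations and optimise over a family of extremals. For stiffening, this last step rests on numerical minimisation, both with and without a constraint on the final state.

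Here we prove their result by a shorter route. The statement is as follows. Let the stiffness fluctuate with variance $\sigma_k^2>0$, let the probe noise be white, and let the probe start with the equilibrium mean and variance of the average trap. Fix distinct initial and final values of the control. Then the fast-switching limit of the mean work has a unique minimiser among all piecewise smooth deterministic protocols of all durations $T\ge0$. Its duration is given by Eq.~\eqref{eq:Ttr} for transport and by Eq.~\eqref{eq:Tst} for a change of stiffness. It is positive below an explicit critical value of $\sigma_k$, and zero from that value on. Under an end-point constraint the minimiser is again unique, and its duration, Eq.~\eqref{eq:TtrC} or \eqref{eq:TstC}, is finite and positive for every $\sigma_k>0$. We also recover the extension to correlated probe noise. We depart from Ref.~\cite{cab} on two points: softening needs its own formula, and the loss of the transition under correlated noise comes from the initial condition used there.

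The ingredients are classical. The first is the first law for Langevin dynamics \cite{sekimoto}. The stationary form of the resulting heat formula for fluctuating traps appears in Ref.~\cite{alston}, and the dissipation that survives fast switching was computed in Refs.~\cite{wang,alston}. We apply the first law before taking the limit, which is why leading order suffices. We then trade the control for a moment of the probe position, following Schmiedl and Seifert \cite{schmiedl}, and bound the work from below. The Cauchy--Schwarz step is the standard one of thermodynamic length \cite{salamon}, and the completion of the square is Bogomolny's device \cite{bogomolny}. A closely related bound, attained when excess and housekeeping dissipation are equal, was derived for slowly driven jump processes by Sugie, Loutchko and Kobayashi \cite{sugie}. The proof below uses only It\^o's formula, the ergodic theorem and elementary analysis.

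\section{Probe transport}

A trap of stiffness $k(t)$ centred at $\lambda(t)$ moves the probe according to
\begin{equation}\label{eq:langevin}
 \dot x=-k(t)\,[x-\lambda(t)]+\sqrt{2D}\,\eta(t),
\end{equation}
with $D>0$ and $\eta$ a standard Gaussian white noise. We write $k(t)=k_1(t/\varepsilon)$, where $k_1$ is a stationary ergodic Markov jump process with mean $\bar k>0$ and variance $0<\sigma_k^2<\infty$. Its values are assumed bounded below, as they are for any finite chain. The initial position has mean zero and finite variance $V(0)$, and $x(0)$, $\eta$ and $k$ are independent.

A protocol is a deterministic, piecewise $C^1$ function $\lambda$ on $[0,T]$. It may have finitely many jumps, including at the two ends, and $T=0$ means a single jump. Boundary values are always taken before the first jump and after the last, and uniqueness is understood up to the values assigned at jumps. For transport, $\lambda(0)=0$ and, without loss of generality, $\lambda(T)=\lambda_T>0$. With $z=x-\lambda$, the work is
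\begin{equation}\label{eq:work}
 W[\lambda]=\int_0^T\dd t\,\Big(\tfrac12\dot k z^2-k\dot\lambda z\Big),
\end{equation}
where a jump of $k$ or $\lambda$ contributes the change of the energy $kz^2/2$ at fixed $x$. As in Ref.~\cite{cab}, the quantity to be minimised is $\Wb[\lambda]\equiv\lim_{\varepsilon\to0}\E[W[\lambda]]$.

\subsection{Energy balance and fast switching}

Fix a realisation of $k$, let $\E_\eta$ denote the average over $\eta$ and $x(0)$, and put $m=\E_\eta[z^2]$. Between jumps, It\^o's formula gives $\dot m=-2km-2\dot\lambda\,\E_\eta[z]+2D$, and therefore
\[
 \frac{\dd}{\dd t}\frac{km}{2}=\E_\eta[\dot W]-(k^2m-Dk).
\]
At a jump, $km/2$ changes by exactly the mean work done. Hence
\begin{equation}\label{eq:balance}
 \E_\eta[W]=\Big[\frac{km}{2}\Big]_0^T+\int_0^T\dd t\,(k^2m-Dk).
\end{equation}
This identity holds at any switching rate, and $\dot k$ no longer appears in it.

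To take the limit, we solve the linear equation \eqref{eq:langevin}. With $A(s,t)=\int_s^t k(t')\,\dd t'$,
\begin{equation}\label{eq:m}
 m(t)=\Big(\int_0^t e^{-A(s,t)}\,\dd\lambda(s)\Big)^2+V(0)\,e^{-2A(0,t)}+2D\int_0^t\dd s\,e^{-2A(s,t)} .
\end{equation}
The ergodic theorem \cite{birkhoff} states that the time average of an integrable stationary ergodic process converges almost surely to its mean. Thus, almost surely, $A(s,t)\to\bar k(t-s)$ for all $s\le t$ as $\varepsilon\to0$. Since $k$ is bounded below, the exponentials are bounded on $[0,T]$ independently of $\varepsilon$ and of the realisation. It follows that $m\le C$ for some constant $C$, and that $m(t)$ converges almost surely to the deterministic value $\bar m(t)$ that it takes in a trap of constant stiffness $\bar k$. For $n=1,2$ and any $R>0$,
\begin{equation}\label{eq:trunc}
 \big|\E[k^n(m-\bar m)]\big|\le R\,\E|m-\bar m|+C\,\E\big[|k|^n\,\mathbf{1}_{|k|^n>R}\big].
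\end{equation}
The last term depends on neither $t$ nor $\varepsilon$. Letting $\varepsilon\to0$ and then $R\to\infty$ gives $\E[k^nm]\to\E[k^n]\,\bar m$. By dominated convergence in $t$, Eq.~\eqref{eq:balance} yields
\begin{equation}\label{eq:limit}
 \Wb=\Big[\frac{\bar k\bar m}{2}\Big]_0^T+\int_0^T\dd t\,\big[(\bar k^2+\sigma_k^2)\,\bar m-D\bar k\big].
\end{equation}
In the limit, the motion of the probe depends on the mean of $k$, while the heat also depends on the mean of $k^2$. This is the only effect of the fluctuations.

Now write $\bar m=(\lambda-u)^2+V$, where the mean $u$ and variance $V$ of the position in the constant-stiffness trap obey
\[
 \dot u=\bar k(\lambda-u),\qquad u(0)=0,\qquad \dot V=2D-2\bar kV .
\]
The terms of Eq.~\eqref{eq:limit} that do not involve $\lambda-u$ add up to the integral of $\bar k\dot V/2+(\bar k^2+\sigma_k^2)V-D\bar k=\sigma_k^2V$. Hence
\begin{equation}\label{eq:Wtr}
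 \Wb=\frac{\bar k}{2}\,[\lambda_T-u(T)]^2+\mu\int_0^T\dd t\,\dot u^2+\sigma_k^2\int_0^T\dd t\,V,
 \qquad \mu\equiv1+\frac{\sigma_k^2}{\bar k^2}.
\end{equation}
Note that $V(t)$ does not depend on the protocol.

\subsection{Optimal control}

Put $\theta=2\mu/\bar k$, and continue $u$ linearly on $[T,T+\theta]$ so that it ends at $\lambda_T$. The first term of Eq.~\eqref{eq:Wtr} is then $\mu\int_T^{T+\theta}\dd t\,\dot u^2$. By the Cauchy--Schwarz inequality, the sum of the first two terms satisfies
\begin{equation}\label{eq:CS}
 \mu\int_0^{T+\theta}\dd t\,\dot u^2\ \ge\ \frac{\mu\lambda_T^2}{T+\theta}.
\end{equation}
Equality holds if and only if $u=ct$ with $c=\lambda_T/(T+\theta)$, that is, $\lambda(t)=c\,(t+1/\bar k)$ for $0<t<T$. The least work at duration $T$ is therefore
\begin{equation}\label{eq:Wmin}
 \Wb_{\min}(T)=\frac{\mu\lambda_T^2}{T+\theta}+\sigma_k^2\int_0^T\dd t\,V .
\end{equation}

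For the equilibrium initial variance, $V\equiv D/\bar k$. Equation~\eqref{eq:Wmin} is then strictly convex in $T$, and the \emph{unconstrained} optimum is
\begin{equation}\label{eq:Ttr}
 T^*=\max\Bigg\{0,\ \lambda_T\sqrt{\frac{\bar k^2+\sigma_k^2}{D\bar k\sigma_k^2}}-\frac{2(\bar k^2+\sigma_k^2)}{\bar k^3}\Bigg\}.
\end{equation}
By convexity, $T^*=0$ exactly when the initial slope
\begin{equation}
 \Wb_{\min}'(0)=\frac{D\sigma_k^2}{\bar k}-\frac{\bar k^4\lambda_T^2}{4(\bar k^2+\sigma_k^2)}
\end{equation}
is nonnegative. This condition reads $\sigma_k^2(\bar k^2+\sigma_k^2)\ge\bar k^5\lambda_T^2/(4D)$, or
\begin{equation}\label{eq:crit}
 \sigma_k^2\ \ge\ \sigma_{k,c}^2=\frac{\bar k^2}{2}\Bigg(\sqrt{1+\frac{\bar k\lambda_T^2}{D}}-1\Bigg).
\end{equation}

In the \emph{end-point-constrained} problem we require $u(T)=\lambda_T$, which forces $T>0$. The first term of Eq.~\eqref{eq:Wtr} vanishes, so Eqs.~\eqref{eq:CS} and \eqref{eq:Wmin} hold with $\theta$ replaced by $0$. The unique optimum has
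\begin{equation}\label{eq:TtrC}
 T^*_{\rm C}=\lambda_T\sqrt{\frac{\bar k^2+\sigma_k^2}{D\bar k\sigma_k^2}}\ >0 .
\end{equation}
Thus $T^*=\max\{0,T^*_{\rm C}-\theta\}$: releasing the end point is worth an extra time $\theta$ during which the trap costs nothing to maintain. Both durations diverge as $\sigma_k\to0$.

\subsection{Correlated probe noise}

Let $\eta$ now be a centred Gaussian process with covariance $e^{-|t-t'|/\tau}/(2\tau)$. We first take $x(0)=0$, which is the initial condition implicit in Eq.~(32b) of Ref.~\cite{cab}. In the equation for $\dot m$, and hence in Eq.~\eqref{eq:balance}, $D$ is replaced by
\[
 S(t)=\sqrt{2D}\,\E_\eta[z\eta]=\frac D\tau\int_0^t\dd s\,e^{-A(s,t)-(t-s)/\tau}.
\]
The last term of Eq.~\eqref{eq:m} becomes $(D/\tau)\int_0^t\dd s\int_0^t\dd s'\,e^{-A(s,t)-A(s',t)-|s-s'|/\tau}$. Both expressions are bounded and converge almost surely, so the limit is taken as before. It gives Eq.~\eqref{eq:limit} with $\bar S$ in place of $D$, where
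\begin{equation}
 \bar S(t)=\frac{D}{1+\bar k\tau}\big[1-e^{-(\bar k+1/\tau)t}\big],\qquad \dot V=2\bar S-2\bar kV .
\end{equation}
The source $\bar S$ cancels just as $D$ did, and Eqs.~\eqref{eq:Wtr}--\eqref{eq:Wmin} are unchanged. The variance $V(t)=2\int_0^t\dd s\,e^{-2\bar ks}\bar S(t-s)$ increases from zero to a positive limit. Consequently
\begin{equation}\label{eq:slope}
 \Wb_{\min}'(T)=\sigma_k^2V(T)-\frac{\mu\lambda_T^2}{(T+\theta)^2}
\end{equation}
increases strictly from a negative value to a positive one. Its only zero is the optimal duration, which is finite and positive for all $\sigma_k>0$. The transition is absent, as stated in Ref.~\cite{cab}.

Equation~\eqref{eq:slope} shows that the cause is $V(0)=0$, and white noise with $x(0)=0$ has no transition either. Suppose instead that the probe has been held in the correlated bath since $t=-\infty$, in a trap of stiffness $\bar k$ centred at the origin. The noise integrals above then start from $-\infty$, with $k=\bar k$ at negative times. In the limit, $\bar S\equiv D/(1+\bar k\tau)$ and $V\equiv\bar S/\bar k$. For this preparation the transition persists, and Eqs.~\eqref{eq:Ttr}--\eqref{eq:TtrC} hold with $D/(1+\bar k\tau)$ in place of $D$.

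\section{Stiffening and softening}

In the second problem the trap stays at the origin and $\lambda$ is its mean stiffness:
\begin{equation}
 \dot x=-[\lambda(t)+k(t)]\,x+\sqrt{2D}\,\eta(t).
\end{equation}
Here $\eta$ is white, and $k$ is as before except that $\bar k=0$. The protocol joins distinct values $\lambda_0,\lambda_T>0$, with no sign restriction in between. The initial variance is $w_0=D/\lambda_0$.

Equations~\eqref{eq:balance} and \eqref{eq:m} apply with the centre fixed at zero and stiffness $\lambda+k$. The limiting argument did not use $\bar k>0$, and it is unaffected by adding a bounded deterministic term to the stiffness. The limiting variance $w=\bar m$ is positive by Eq.~\eqref{eq:m}, and
\[
 \dot w=2D-2\lambda w,\qquad
 \Wb=\Big[\frac{\lambda w}{2}\Big]_0^T+\int_0^T\dd t\,\big[(\lambda^2+\sigma_k^2)\,w-D\lambda\big].
\]
The first relation gives $\lambda=(2D-\dot w)/(2w)$, so that $\lambda^2w-D\lambda=\dot w^2/(4w)-D\dot w/(2w)$. Thus
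\begin{equation}\label{eq:Wst}
 \Wb=\frac12\big[\lambda w-D\ln w\big]_0^T+\int_0^T\dd t\,\Big(\frac{\dot w^2}{4w}+\sigma_k^2w\Big).
\end{equation}

We complete the square in the integrand,
\begin{equation}\label{eq:square}
 \frac{\dot w^2}{4w}+\sigma_k^2w=\sigma_k|\dot w|+\frac{(|\dot w|-2\sigma_kw)^2}{4w}.
\end{equation}
Since $\int_0^T\dd t\,|\dot w|\ge|w(T)-w_0|$, every protocol of every duration satisfies
\begin{equation}\label{eq:bound}
 \Wb\ge\Phi(w(T)),\qquad
 \Phi(y)\equiv\frac12\Big(\lambda_Ty-D-D\ln\frac{y}{w_0}\Big)+\sigma_k|y-w_0| .
\end{equation}
Equality holds if and only if $w$ is monotone and $|\dot w|=2\sigma_kw$, which means
\begin{equation}\label{eq:exp}
 w(t)=w_0\,e^{\mp2\sigma_kt},\qquad \lambda(t)=\lambda_0\,e^{\pm2\sigma_kt}\pm\sigma_k\qquad(0<t<T).
\end{equation}
Each final variance $y>0$ is reached by exactly one such path, in the time
\begin{equation}\label{eq:time}
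 T=\frac{|\ln(y/w_0)|}{2\sigma_k}.
\end{equation}
It only remains to choose $y$.

In the \emph{unconstrained} problem we minimise $\Phi$. This function is strictly convex, with
\[
 2\Phi'(y)=\lambda_T-\frac Dy+2\sigma_k\,{\rm sgn}(y-w_0)\qquad(y\ne w_0).
\]
Its one-sided slopes at $w_0$ are $(\lambda_T-\lambda_0)/2\pm\sigma_k$. The minimum therefore lies at $w_0$ exactly when $\sigma_k\ge\sigma_{k,c}=|\lambda_T-\lambda_0|/2$. Otherwise it lies at $D/y=\lambda_T-2\sigma_k$ for stiffening, and at $D/y=\lambda_T+2\sigma_k$ for softening. By Eq.~\eqref{eq:time},
\begin{equation}\label{eq:Tst}
 T^*=\begin{cases}
 \dfrac{1}{2\sigma_k}\ln\dfrac{\lambda_T-2\sigma_k}{\lambda_0}, & \lambda_T-\lambda_0>2\sigma_k,\\[2ex]
 0, & |\lambda_T-\lambda_0|\le2\sigma_k,\\[1ex]
 \dfrac{1}{2\sigma_k}\ln\dfrac{\lambda_0}{\lambda_T+2\sigma_k}, & \lambda_0-\lambda_T>2\sigma_k.
 \end{cases}
\end{equation}
For $\lambda_T>\lambda_0$ this is Eq.~(43) of Ref.~\cite{cab}, with the same threshold. That formula, if applied to softening, would always give $T^*=0$, and it must there be replaced by the last two lines above.

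The threshold can be read off the protocol \eqref{eq:exp}. Whenever $T^*>0$, the optimum begins and ends with a jump of size $\sigma_k$ towards $\lambda_T$. The duration vanishes when these two jumps cover the whole interval from $\lambda_0$ to $\lambda_T$. The short-time criterion follows as well. The function called $\Wb_\infty(T)$ in Ref.~\cite{cab} is $\Phi(w_0e^{-2\sigma_kT})$, and its initial slope $2\sigma_kw_0[\sigma_k-(\lambda_T-\lambda_0)/2]$ changes sign at the stiffening threshold.

In the \emph{end-point-constrained} problem, $y=D/\lambda_T$ is prescribed. Equations~\eqref{eq:bound} and \eqref{eq:time} immediately give the optimal duration and the least work,
\begin{equation}\label{eq:TstC}
 T^*_{\rm C}=\frac{|\ln(\lambda_T/\lambda_0)|}{2\sigma_k}>0,\qquad
 \Wb^*_{\rm C}=\frac D2\ln\frac{\lambda_T}{\lambda_0}+D\sigma_k\Big|\frac1{\lambda_T}-\frac1{\lambda_0}\Big| .
\end{equation}
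In Ref.~\cite{cab}, this time arises as the lower end of the range in which a family of $\cosh^2$ extremals can meet the constraint, and it is found numerically to be optimal within that range. Shorter constrained protocols do exist, since every smooth positive path $w$ starting at $w_0$ is generated by some $\lambda$. The equality case of Eq.~\eqref{eq:bound} shows that they too cost strictly more.

\section{Conclusion}

We have derived the optimal durations for a rapidly fluctuating trap from the energy balance \eqref{eq:balance} and the two inequalities \eqref{eq:CS} and \eqref{eq:bound}. Because these inequalities hold for every protocol and have explicit equality cases, they give existence, uniqueness and global optimality together. The transition resembles static friction. Once the duration is optimised, the dissipation grows linearly with the change of state, as the term $\sigma_k|y-w_0|$ in Eq.~\eqref{eq:bound} shows. If the final state is free, it pays to change it only when the free energy gained per unit change exceeds this cost. If the final state is prescribed, the change must be made, and it takes a positive time.

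The proof also covers a stationary Ornstein--Uhlenbeck stiffness, a case reported in Ref.~\cite{cab} for transport. The term $\dot kz^2/2$ in the work is then an It\^o integral. Since $k$ and $z$ have zero covariation, Eq.~\eqref{eq:balance} still holds on average. The exponent $A(s,t)$ is Gaussian, with bounded mean and variance at most $\sigma_k^2T^2$. By Eq.~\eqref{eq:m}, $m(t)$ is therefore bounded in $L^4$ uniformly in $t$ and $\varepsilon$, so its almost sure convergence implies convergence in $L^2$. The Cauchy--Schwarz inequality then replaces Eq.~\eqref{eq:trunc}, and both work functionals, \eqref{eq:Wtr} and \eqref{eq:Wst}, are unchanged.

Like Ref.~\cite{cab}, we have taken the fast-switching limit before optimising, and we make no claim about optimal protocols at a finite switching rate. Equation~\eqref{eq:balance} remains exact there and may serve as a starting point for that problem.

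\end{document}
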